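\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,float}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\cS{\mathcal S}\def\cA{\mathcal A}\def\cH{\mathcal H}\def\cL{\mathcal L}
\def\cQ{\mathcal Q}\def\cT{\mathcal T}\def\cC{\mathcal C}\def\cM{\mathcal M}
\def\bE{\mathbb E}\def\one{\mathbf 1}\def\Rm{R_{\max}}
\def\Reg{\mathrm{Reg}}\def\KL{\mathrm{KL}}\def\TV{\mathrm{TV}}
\def\Hel{\mathrm{Hel}}\def\gap{\mathrm{gap}}
\title{Coverage-Free Minimax Rates for Offline Maximum Entropy Reinforcement Learning with Random Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

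\begin{abstract}
Offline maximum entropy reinforcement learning fits a value function under the distribution of the data, although the loss of interest is taken under the optimal policy. For $\beta$-H\"older reward and transition densities, Cheng et al.\ (2026) connect the two losses by a coverage assumption, at the cost of half of their rate exponent. We determine how far this can be improved when the data are collected with uniformly random actions.

We first show that smoothness itself provides coverage. Let $d_s$ and $d_a$ be the state and action dimensions, and let $d=d_s+d_a$. The state occupancy ratio of every policy, including deterministic ones, has a moment of order $1+\beta/d_a$ that is polynomial in the effective horizon. No higher moment is uniformly bounded. We then find the minimax exponents of the on-policy Bellman residual and of the regret, uniformly in the temperature $\alpha$. Up to logarithms, the regret is $n^{-2\beta/(2\beta+d)}$ at a fixed positive temperature and $n^{-\beta/(2\beta+d)}$ at zero temperature. Adaptive access to a simulator improves neither exponent. Random actions match a simulator at all temperatures simultaneously if and only if $d_a\le d_s$. When $d_a>d_s$, the best constant in front of $n^{-2\beta/(2\beta+d)}$ is $\exp(\alpha^{-\sigma+o(1)})$ for an explicit $\sigma$, which equals $(d_a-d_s)/(d_a+d_s)$ for $\beta\le1$.

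\vspace{0.4cm}
\noindent{\bf KEY WORDS}: Maximum entropy RL, Bellman residual, Minimax lower bound, Coverage, Random exploration.
\end{abstract}

\section{Introduction}
Offline reinforcement learning (RL) learns a policy from transitions that a different policy has collected. A value function can fit these transitions well and still be inaccurate on the states that a good policy visits. Most analyses exclude this possibility by assuming that the data cover the target policy. The assumption is substantial even if the behavior policy tries every action, because some states may be reachable only through a long sequence of correct choices.

Maximum entropy RL adds an entropy bonus with temperature $\alpha$ to the reward. \citet{cheng} study it for Markov decision processes (MDPs) on $[0,1]^{d_s}\times[0,1]^{d_a}$ with $\beta$-H\"older reward and transition densities. Write
\[
d=d_s+d_a,\qquad \rho=\frac{\beta}{2\beta+d}.
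\]
Their starting objective is the squared soft Bellman residual $\cL_{\pi^*}$ under the optimal policy. Assuming that the occupancy ratio has a finite second moment, they prove $\cL_{\pi^*}^2\lesssim\cL$, where $\cL$ is the residual under the data distribution (their Lemma D.1). Given sufficiently accurate score estimates, their Theorem 4.3 bounds $\cL$ by $e^{O(1/\alpha)}n^{-2\rho}\log^3n$. The guarantee for the starting objective is therefore of order $n^{-\rho}$, up to logarithms.

This raises three questions. Is the coverage assumption needed? Is the loss of half of the exponent needed? How must the optimal error depend on the temperature? We answer them in the same smoothness class, for the uniformly random behavior policy that \citet{cheng} use in their simulated experiment.

The answers come from two properties of this class. By smoothness in the action, a transition that one action makes likely cannot be very unlikely under a random action. By boundedness of the transition density, a set of states must have appreciable volume to be entered with appreciable probability. The first property limits what a policy gains over random actions in one step. The second limits how often the gain can be repeated, since the total volume is one.

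\subsection{Contributions}
\begin{itemize}
\item We prove that the state occupancy ratio of every policy is bounded in $L^{1+\beta/d_a}$, with a constant polynomial in the effective horizon, and that this order is sharp. For policies with density at most $\Lambda$, we find the growth in $\Lambda$ of every higher moment, up to a logarithm in the exponent. In particular, at a fixed temperature the coverage assumption of \citet{cheng} holds automatically, and $\cL_{\pi^*}\lesssim\cL^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$.
\item We prove upper and lower bounds with matching exponents for the on-policy residual and the regret, uniformly in the temperature. Random actions are rate optimal among all data collection schemes at each fixed temperature, including zero. If $d_a>d_s$, they are polynomially suboptimal at intermediate temperatures. The loss begins when $\alpha$ is an explicit negative power of $\log n$.
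\end{itemize}

\subsection{Related Work}
\paragraph{Regularized offline RL.}
\citet{uehara} analyze soft $Q$-learning under partial coverage, and \citet{hao} obtain fast tabular rates under concentrability. The closest work without a coverage assumption is \citet{liu}. For finite MDPs, it shows that an event of probability $z$ under the reference policy has probability $O(z^{1/(1+6H\Rm/\alpha)})$ under the soft optimal policy, where $H$ is the effective horizon. It also bounds the occupancy ratio exponentially in the number of states, and uses chains of states to show that some power loss is necessary. The exponent in that power law tends to zero with $\alpha$, and the finite-state bound gives nothing on a continuum. In the H\"older class we obtain every exponent below one at a fixed temperature. For sets of states, we obtain the exponent $\beta/(\beta+d_a)$ at all temperatures. Neither depends on $H$.

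\paragraph{Smooth MDPs and random exploration.}
\citet{maran} attain the nonparametric sample complexity in smooth MDPs with a generative model. \citet{haussmann} study continuous actions under a smoothed coverage condition, and \citet{chen} prove an $n^{-\rho}$ lower bound for estimating $Q^*$. Guarantees for random or myopic exploration are given by \citet{liubrunskill} and \citet{dann} in terms of structural parameters of the MDP. We know of no earlier result that derives the optimality of random actions from smoothness alone.

\paragraph{Techniques.}
Moments of density ratios are a standard tool for covariate shift \citep{ma}. Our estimator follows multiscale residual testing \citep{nemirovski} and the use of test functions for Bellman residuals \citep{zanette}. Its analysis uses barycentric spanners \citep{awerbuch}. The lower bounds place standard hypercube and hidden-bump families \citep{tsybakov,slivkins} at the end of a chain, as \citet{liu} does with tabular gadgets. The main new ingredients are the level decomposition in Appendix~\ref{app:coverage} and a smooth chain that matches it.

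\section{Preliminaries}
\subsection{Entropy-Regularized Markov Decision Processes}
Let $\cS=[0,1]^{d_s}$ and $\cA=[0,1]^{d_a}$, with $d_s,d_a\ge1$. An MDP consists of an arbitrary initial law $P_1$, a transition density $p(x|s,a)$, and a reward density $p_R(\cdot|s,a)$ on $[0,\Rm]$ with mean $r(s,a)$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. We write $PV(s,a)=\int V(x)p(x|s,a)dx$.

A policy $\pi$ is a Markov kernel from $\cS$ to $\cA$. Its discounted occupancies are
\[
\nu_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(S_t\in\cdot),\quad S_0\sim P_1,\qquad
\mu_\pi(ds,da)=\nu_\pi(ds)\pi(da|s).
\]
At temperature $\alpha\in[0,1]$, its value is
\[
J(\pi)=H\int\{r(s,a)+\alpha\,\mathrm{Ent}(\pi(\cdot|s))\}\,d\mu_\pi .
\]
Here $\mathrm{Ent}\in[-\infty,0]$ is differential entropy, and the entropy term is omitted when $\alpha=0$. For $\alpha>0$ and bounded $Q$, define
\[
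V_Q(s)=\alpha\log\int_\cA e^{Q(s,a)/\alpha}da,\qquad \pi_Q(a|s)=e^{(Q(s,a)-V_Q(s))/\alpha}.
\]
For $\alpha=0$ and continuous $Q$, let $V_Q(s)=\max_aQ(s,a)$ and let $\pi_Q$ be a measurable greedy policy. The operator $\cT^*_\alpha Q=r+\gamma PV_Q$ is a $\gamma$-contraction. Its fixed point $Q^*$ takes values in $[0,H\Rm]$, and $\pi^*=\pi_{Q^*}$ maximizes $J$. Put
\[
\Delta_Q=\cT^*_\alpha Q-Q,\qquad \bar\Delta_Q(s)=\sup_a|\Delta_Q(s,a)|.
\]
The two losses that we study are
\[
\cL_{\pi^*}(Q)=\int\Delta_Q^2\,d\mu_{\pi^*}\quad(\alpha>0),\qquad
\Reg(\pi)=J(\pi^*)-J(\pi)\quad(\alpha\ge0).
\]
The occupancies of the uniform policy are denoted by $\nu$ and $\mu$, and $\cL(Q)=\int\Delta_Q^2d\mu$.

\begin{definition}[H\"older Class]
Let $\kappa=\lceil\beta\rceil-1$. A function on a box belongs to $\cH^\beta(\Sigma)$ if its partial derivatives of orders $0,\dots,\kappa$ are bounded by $\Sigma$, and those of order $\kappa$ are $(\beta-\kappa)$-H\"older with constant $\Sigma$.
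\end{definition}

\subsection{Notations}
Let $\beta_1=\beta\wedge1$. Lebesgue measure is written $|\cdot|$. The core of a cube is the concentric cube with half its side. We use $\Hel^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2\le\KL(P\|P')$. Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ may depend on $\beta,d_s,d_a,\Sigma,\Rm,\gamma$ and a moment index $q$. They do not depend on $n$, $\alpha$, $\Lambda$, or the MDP.

\section{Multiscale Soft Value Learning}\label{sec:method}
At a low temperature a policy can concentrate near any action, so we construct an estimator that controls $\bar\Delta_Q$. The data are transitions $(W_i,R_i,S_i')$, $i\le n$, where $W_i=(S_i,A_i)$. In this section and in Appendix~\ref{app:value}, rewards, values and the temperature are divided by $H$. This leaves policies unchanged and makes the constants independent of $\gamma$.

Let $\Sigma_1=\Sigma(\Rm+\Rm^2)$ and $\cQ=\{Q\in\cH^\beta(\Sigma_1):0\le Q\le\Rm\}$. Under Assumption~\ref{ass:holder} below, differentiation under the integral sign gives $\cT_\alpha^*\cQ\subset\cQ$ and $Q^*\in\cQ$, as in \citet{cheng}. Hence $\Delta_Q\in\cH^\beta(2\Sigma_1)$ for $Q\in\cQ$.

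\paragraph{Local approximation.}
For each dyadic $h\in[1/n,1]$, partition $\cS$ and $\cA$ into cubes of side $h$. A \emph{grid polynomial} on a cube has degree at most $\kappa$ and, after the cube is rescaled to the unit cube, coefficients in $h^\beta\mathbb Z\cap[-C_0,C_0]$. To define $V_{Q,h}$, project $V_Q$ in Lebesgue $L^2$ onto the polynomials of degree at most $\kappa$ on each state cube, and round the coefficients to $h^\beta\mathbb Z$. For a sufficiently large constant $C_0\ge2$ and every $Q\in\cQ$:
\begin{itemize}
\item[(P1)] on each state-action cube, $\Delta_Q$ is within $C_0h^\beta$ of a grid polynomial;
\item[(P2)] the pieces of $V_{Q,h}$ are grid polynomials, and $\|P(V_Q-V_{Q,h})\|_\infty\le C_0h^\beta$.
\end{itemize}
Property (P1) is Taylor's theorem. For (P2), the projection error is bounded and is orthogonal to the piecewise Taylor polynomial of $p(\cdot|s,a)$.

\paragraph{Residual tests.}
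For each state cube $I$, choose one action cube $B_I$ and one grid polynomial $g_I$ on $I\times B_I$. These choices define a test function
\begin{equation}\label{eq:test}
\psi=\sum_I\one_{I\times B_I}\,\mathrm{sign}(g_I)\,\one\{|g_I|>7C_0h^\beta\}.
\end{equation}
Let $\Psi_h$ be the set of all such functions. Put $N(\psi)=\sum_i|\psi(W_i)|$ and $z_h=C_1h^{-\beta-d_s}\log n$, where $C_1$ is a sufficiently large constant. A function $Q$ is \emph{accepted} if, for all $h$ and all $\psi\in\Psi_h$,
\begin{equation}\label{eq:accept}
\sum_{i=1}^n\psi(W_i)\{R_i+\gamma V_{Q,h}(S_i')-Q(W_i)\}\le3C_0h^\beta N(\psi)+z_h .
\end{equation}

\begin{algorithm}[H]
\caption{Multiscale Soft Value Learning}\label{alg}
\begin{algorithmic}[1]
\STATE Fix a finite, ordered $n^{-\beta}$-net of $\cQ$ in the supremum norm, contained in $\cQ$.
\STATE Let $\widehat Q$ be its first accepted element, or its first element if none is accepted.
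\STATE Return $\widehat Q$, in the original units, and the policy $\pi_{\widehat Q}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
\begin{assumption}\label{ass:holder}
The densities $p$ and $p_R$ belong to $\cH^\beta(\Sigma)$ as functions of all their arguments. The class of these MDPs is denoted by $\cM$.
\end{assumption}

\begin{assumption}\label{ass:data}
The $n\ge3$ transitions are i.i.d.\ with $W_i\sim\mu$. Given $W_i$, the reward and the next state are drawn independently from $p_R(\cdot|W_i)$ and $p(\cdot|W_i)$.
\end{assumption}

\begin{remark}
Assumption~\ref{ass:holder} is Assumption 4.4 of \citet{cheng}. The transition density may vanish on large sets, and no support or mixing condition is imposed. We fix $\Sigma\ge\Sigma_0(\beta,d_s,d_a,\Rm)\ge1$, so that $\cM$ contains our hard instances. We take the distribution induced by a policy to be its discounted occupancy. Here $n$ counts all observed transitions. In \citet{cheng} it counts the value learning sample, and the other data enter through an assumed score accuracy.
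\end{remark}

We treat distribution shift and value learning separately, and then combine them. For $\Lambda<\infty$, let $\Pi_\Lambda$ be the policies with density at most $\Lambda$, and let $\Pi_\infty$ be all policies. For $q>0$, define
\[
\cC_q(\Lambda)=\sup_{\cM}\sup_{\pi\in\Pi_\Lambda}\Big\|\frac{d\nu_\pi}{d\nu}\Big\|_{L^{1+q}(\nu)},\qquad
\xi(q)=\min\Big\{q-\frac\beta{d_a},\ \frac{q\,d_s}{d_s+\beta}\Big\}.
\]
The quantity $\cC_q(\Lambda)$ is nondecreasing in $q$ and in $\Lambda$.

\begin{theorem}\label{thm:coverage}
Under Assumption~\ref{ass:holder}, $\nu_\pi\ll\nu$ for every policy $\pi$. Moreover:
\begin{itemize}
\item[(i)] $\cC_{\beta/d_a}(\infty)\le(2\Sigma H)^{C\Sigma}$, where $C$ depends only on $\beta$ and $d_a$.
\item[(ii)] For $q>\beta/d_a$ and all sufficiently large $\Lambda$,
\[
\Lambda^{\xi(q)}\lesssim\log\cC_q(\Lambda)\lesssim\Lambda^{\xi(q)}\log\Lambda .
\]
In particular, $\cC_q(\infty)=\infty$.
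\end{itemize}
\end{theorem}

A function in $\cQ$ varies by $O(\alpha)$ on an action cube of side $\alpha^{1/\beta_1}$. Therefore
\begin{equation}\label{eq:Lambda}
\pi^*,\ \pi_{\widehat Q}\in\Pi_{\Lambda_\alpha},\qquad\Lambda_\alpha=C\alpha^{-d_a/\beta_1},\quad \Lambda_0=\infty .
\end{equation}

\begin{remark}
Fix $\alpha>0$. By \eqref{eq:Lambda} and Theorem~\ref{thm:coverage}, all moments of $d\mu_{\pi^*}/d\mu$ are finite. H\"older's inequality then gives $\cL_{\pi^*}(Q)\le C_{\alpha,\varepsilon}\cL(Q)^{1-\varepsilon}$ on any uniformly bounded class of functions $Q$. Thus, with uniform actions and under the conditions of their Theorem 4.3, the flow-based estimator of \citet{cheng} has on-policy residual $n^{-2\rho+o(1)}$ or smaller.
\end{remark}

\begin{theorem}\label{thm:value}
Under Assumptions~\ref{ass:holder}--\ref{ass:data}, Algorithm~\ref{alg} satisfies, for every $\alpha\in[0,1]$,
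\[
\bE\int\big(\bar\Delta_{\widehat Q}/H\big)^{1/\rho}\,d\nu\le\frac{C\log^2n}{n},
\]
where $C$ does not depend on $\gamma$. The same bound holds when $\nu$ is replaced, both here and in the sampling scheme, by any law on $\cS$.
\end{theorem}

The minimax risks, with infima over all estimators, are
\[
\mathfrak L_n(\alpha)=\inf_{\widehat Q}\sup_\cM\bE\,\cL_{\pi^*}(\widehat Q),\qquad
\mathfrak R_n(\alpha)=\inf_{\widehat\pi}\sup_\cM\bE\,\Reg(\widehat\pi).
\]
The first is considered for $\alpha\in(0,1]$ and the second for $\alpha\in[0,1]$. A superscript ``sim'' refers to a learner that knows $P_1$ and chooses $W_1,\dots,W_n$ adaptively. Put
\[
\bar\alpha=\alpha\vee n^{-\rho},\qquad u_n=\frac{\log(1/\alpha)}{\beta_1\log\log n},\qquad
\theta(u)=\frac{1+\beta\max\{u,1/d_s\}}{1+\beta\max\{u,1/d_s\}+d_au}.
\]
The function $\theta$ is continuous and strictly decreasing on $[0,\infty]$, from $1$ to $\beta/(\beta+d_a)$. Let $\theta_n=\min\{\theta(u_n),2\rho\}$.

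\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:holder}--\ref{ass:data}, the following hold.
\begin{itemize}
\item[(i)] As $n\to\infty$, uniformly in $\alpha$,
\[
\mathfrak L_n(\alpha)=n^{-\theta_n+o(1)},\qquad
\mathfrak R_n(\alpha)=n^{o(1)}\,\bar\alpha\,\big(n\bar\alpha^{1/\rho}\big)^{-\theta_n}.
\]
\item[(ii)] Within a factor $C\log^2n$, the risk $\mathfrak L_n^{\rm sim}(\alpha)$ equals $n^{-2\rho}$ and the risk $\mathfrak R_n^{\rm sim}(\alpha)$ equals $n^{-2\rho}/\bar\alpha$.
\item[(iii)] If $d_a\le d_s$, the formulas in (ii) also hold for $\mathfrak L_n$ and $\mathfrak R_n$. In all dimensions they hold at each fixed $\alpha>0$, with $C$ depending on $\alpha$. In all dimensions the formula for $\mathfrak R_n$ holds when $\alpha\le n^{-\rho}$, and
\[
\bE\,\Reg(\pi_{\widehat Q})\le(2H)^{C}\Big(\frac{\log^2n}{n}\Big)^{\rho}
\]
for every $\alpha\in[0,1]$, with $C$ independent of $\gamma$.
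\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Let $K(\alpha)=\sup_{n\ge3}n^{2\rho}\mathfrak L_n(\alpha)/\log^2n$. If $d_a\le d_s$, then $K$ is bounded on $(0,1]$. If $d_a>d_s$, then as $\alpha\to0$,
\[
K(\alpha)=\exp\big(\alpha^{-\sigma+o(1)}\big),\qquad
\sigma=\frac{\beta\vee1}{d}\min\Big\{d_a-d_s,\ \frac{2d_ad_s}{d_s+\beta}\Big\}.
\]
\end{corollary}

\begin{remark}
The dichotomy arises because $\beta/(\beta+d_a)<2\rho$ exactly when $d_a>d_s$. In that case, at $\alpha=n^{-t}$ with $0<t<\rho$, the regret exponent is $t+(1-t/\rho)\beta/(\beta+d_a)$. This is strictly below the simulator exponent $2\rho-t$. The two begin to separate at $\alpha=(\log n)^{-1/\sigma}$.

The index $\sigma$ can exceed one. For example, $\sigma=16/15$ when $(\beta,d_s,d_a)=(2,1,4)$. In such cases no estimator satisfies, for $\cL_{\pi^*}$, a bound of the form $e^{O(1/\alpha)}n^{-2\rho}\log^3n$ that \citet{cheng} obtain for $\cL$.
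\end{remark}

\section{Conclusion}
For MDPs with H\"older densities, data from random actions need no coverage assumption. At a fixed temperature, the exponent that the analysis of \citet{cheng} yields for the on-policy residual can be doubled and cannot be improved further. At zero temperature, random actions attain the same regret exponent as a simulator. At intermediate temperatures they lose a power of $n$ exactly when $d_a>d_s$.

These results are statistical. Algorithm~\ref{alg} is not computationally efficient. Our constants are exponential in the H\"older radius, and we have not optimized the degree of the polynomial in $H$. For $d_a>d_s$ and a vanishing temperature, the upper and lower bounds in general match only up to $n^{o(1)}$.

\appendix
\section*{Appendix}
Appendix~\ref{app:outline} outlines the argument. Appendices~\ref{app:coverage}--\ref{app:main} prove the three theorems in order, and Appendix~\ref{app:aux} proves an auxiliary inequality.

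\section{Proof Outline}\label{app:outline}
The regret is related to the residual by the following lemma, proved in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:regret}
Every policy satisfies $\Reg(\pi)\ge\alpha\Hel^2(\mu_\pi,\mu_{\pi^*})$. For continuous $Q$,
\[
\Reg(\pi_Q)\le2H^2\int\min\{|\Delta_Q|,\Delta_Q^2/\alpha\}\,d(\mu_{\pi^*}+\mu_{\pi_Q}),
\]
where the minimum is read as $|\Delta_Q|$ if $\alpha=0$.
\end{lemma}

Both losses are thus bounded by moments of $\bar\Delta_{\widehat Q}$ under policies in $\Pi_{\Lambda_\alpha}$. Theorem~\ref{thm:coverage} transfers these moments to $\nu$, where Theorem~\ref{thm:value} controls them.

To prove Theorem~\ref{thm:coverage}, we order the states by a value function of the uniform policy and cut them into bands of small volume. Each band costs one multiplicative factor, however many times a trajectory visits it. The lower bounds use a chain of small cubes that incurs a factor at every cube. A regression problem is placed at the end of the chain.

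\section{Proof of Theorem~\ref{thm:coverage}}\label{app:coverage}
Let $\bar p(x|s)=\int p(x|s,a)da$ and $p_\pi(x|s)=\int p(x|s,a)\pi(da|s)$, with Markov operators $\bar P$ and $P_\pi$. Fix $q\ge q_0:=\beta/d_a$. Put $\vartheta=q/(1+q)$ and $k_q=p_\pi^{1+q}/\bar p^{\,q}$, with $0/0=0$.

\subsection{One-step comparison}
Fix $(s,x)$ and suppose that $M=\max_ap(x|s,a)>0$. Apply Lemma~\ref{lem:remez} with $Z=I$, an action cube of side $(M/(C_R\Sigma))^{1/\beta}\le1$ that contains a maximizer. This gives $\bar p(x|s)\ge C_R^{-1}M(M/(C_R\Sigma))^{1/q_0}$. Since $p_\pi\le M$, we see that $p_\pi$ vanishes wherever $\bar p$ does, and that
\begin{equation}\label{eq:onestep}
k_{q_0}\le G_0:=C_R^{1+q_0}\Sigma\quad\text{for every }\pi .
\end{equation}
If $\pi\in\Pi_\Lambda$ with $\Lambda<\infty$, then $p_\pi\le\Lambda\bar p$. Hence
\begin{equation}\label{eq:onestep2}
k_q\le G_0\Lambda^{q-q_0}\qquad\text{and}\qquad k_q\le\Lambda^qp_\pi .
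\end{equation}

\subsection{Level decomposition}
For a Borel function $f:\cS\to[0,1]$, let $U$ and $U_\pi$ be the bounded solutions of
\[
U=(1-\gamma)f+\gamma\bar PU,\qquad U_\pi=(1-\gamma)f^\vartheta+\gamma P_\pi U_\pi .
\]
Both take values in $[0,1]$. Suppose that $U_\pi\le\Gamma U^\vartheta$ for every $f$, with $\Gamma$ independent of $f$. Integrating against $P_1$ and using Jensen's inequality gives
\[
\int f^\vartheta d\nu_\pi\le\Gamma\Big(\int f\,d\nu\Big)^\vartheta .
\]
The exponents $1/\vartheta$ and $1+q$ are conjugate. By homogeneity and duality, $\nu_\pi\ll\nu$ and $\|d\nu_\pi/d\nu\|_{L^{1+q}(\nu)}\le\Gamma$. The next lemma supplies $\Gamma$.

\begin{lemma}\label{lem:levels}
Let $G,L\ge1$ and suppose that $k_q\le G$. Let $1=t_0>t_1>\dots>t_N=0$ and $E_j=\{t_j<U<t_{j-1}\}$. Suppose that each $j$ satisfies
\[
\text{(a)}\ \ t_{j-1}\le Lt_j\qquad\text{or}\qquad
\text{(b)}\ \ \sup_{s\in E_j}\int_{E_j}k_q(x|s)\,dx\le2^{-1-q}.
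\]
Then $U_\pi\le\max\{L,11G^2H\}^N\,U^\vartheta$.
\end{lemma}

\begin{proof}
Suprema over empty sets are zero. Since $\bar PU\le U/\gamma$, H\"older's inequality gives, for every Borel set $E$,
\begin{equation}\label{eq:holder}
\gamma P_\pi(\one_EU^\vartheta)(s)\le\gamma\Big(\int_Ek_q(x|s)dx\Big)^{1-\vartheta}(\bar PU(s))^\vartheta
\le\Big(\int_Ek_q(x|s)dx\Big)^{\frac1{1+q}}U(s)^\vartheta .
\end{equation}
The right side is always at most $GU(s)^\vartheta$.

Suppose inductively that $U_\pi\le\Gamma(U\vee t_{j-1})^\vartheta$ with $\Gamma\ge1$. This holds for $j=1$ with $\Gamma=1$. In case (a), we may replace $t_{j-1}$ by $t_j$ at the cost of a factor $L$.

In case (b), take $t\in(t_j,t_{j-1})$ and set
\[
E=\{t<U<t_{j-1}\},\qquad M_0=\sup_{\{U\le t\}}U_\pi,\qquad M_1=\sup_E\frac{(U_\pi-M_0)_+}{U^\vartheta}.
\]
Both suprema are finite because $t>0$. Considering separately the sets $\{U\le t\}$, $E$ and $\{U\ge t_{j-1}\}$, we have
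\begin{equation}\label{eq:split}
U_\pi\le M_0+M_1\one_EU^\vartheta+\Gamma U^\vartheta .
\end{equation}
Also $(1-\gamma)f^\vartheta\le((1-\gamma)f)^\vartheta\le U^\vartheta$. Substituting \eqref{eq:split} into the equation for $U_\pi$ and using \eqref{eq:holder} yields
\[
U_\pi\le\gamma M_0+M_1\gamma P_\pi(\one_EU^\vartheta)+2\Gamma GU^\vartheta .
\]
On $E$, the middle term is at most $M_1U^\vartheta/2$ by (b). Hence $M_1\le M_1/2+2\Gamma G$, that is, $M_1\le4\Gamma G$. On $\{U\le t\}$, the same display gives $M_0\le\gamma M_0+6\Gamma G^2t^\vartheta$, so $M_0\le6\Gamma G^2Ht^\vartheta$. By \eqref{eq:split}, $U_\pi\le11G^2H\,\Gamma(U\vee t)^\vartheta$. Letting $t\downarrow t_j$ completes the induction.
\end{proof}

\subsection{Upper bounds}
\paragraph{Smoothness in the action.}
Suppose that $k_q\le G$, with $G\ge1$. Use the quantiles of $U$ under Lebesgue measure as thresholds. They give at most $\lceil2^{1+q}G\rceil$ bands, each of volume at most $2^{-1-q}/G$. Atoms of the law of $U$ cause no difficulty, because the bands are defined by strict inequalities. Every band satisfies (b), so we may take
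\[
\Gamma=(11G^2H)^{\lceil2^{1+q}G\rceil}.
\]
With \eqref{eq:onestep}, this proves absolute continuity and part (i). With \eqref{eq:onestep2}, it proves $\log\cC_q(\Lambda)\lesssim\Lambda^{q-q_0}\log\Lambda$ for $\Lambda\ge2$.

\paragraph{Smoothness in the next state.}
Let $\pi\in\Pi_\Lambda$ with $2\le\Lambda<\infty$. Partition $\cS$ into cubes $I$ of side $h=1/\lceil\Lambda^{q/(d_s+\beta)}\rceil$. Choose quantiles $\tau_I\in[0,1]$ such that
\[
|I\cap\{U>\tau_I\}|\le h^\beta|I|\le|I\cap\{U\ge\tau_I\}| .
\]
The function $p_\pi(\cdot|s)$ lies in $\cH^\beta(\Sigma)$. If its supremum on $I$ is at least $C_R\Sigma h^\beta$, then by Lemma~\ref{lem:remez} its integral over $I\cap\{U\ge\tau_I\}$ is at least $h^{d_s+\beta(\kappa+2)}$. In that case
\[
U(s)\ge\gamma\Lambda^{-1}P_\pi U(s)\ge\tau_I/L,\qquad L:=\Lambda\gamma^{-1}h^{-d_s-\beta(\kappa+2)} .
\]
Consequently,
\begin{equation}\label{eq:below}
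U(s)<\tau_I/L\quad\Longrightarrow\quad p_\pi(x|s)\le C_R\Sigma h^\beta\ \text{ for all }x\in I .
\end{equation}
Let $Z=\bigcup_I(I\cap\{U>\tau_I\})$ and $g=C_R\Sigma h^\beta+\Sigma\one_Z$. Then $\int g\lesssim h^\beta$.

As thresholds take $0$, $1$, the endpoints of all the intervals $[\tau_I/L,\tau_I]$, and enough quantiles of $U$ under $g(x)dx$ that each band satisfies $\int_{E_j}g\le2^{-1-q}\Lambda^{-q}$. The number of bands is
\[
N\lesssim h^{-d_s}+\Lambda^qh^\beta\lesssim\Lambda^{qd_s/(d_s+\beta)} .
\]
If $(t_j,t_{j-1})$ lies inside one of the intervals, then (a) holds. Otherwise it lies entirely below or entirely above each of them. Take $s\in E_j$ and $x\in E_j\cap I$. If the band is below $[\tau_I/L,\tau_I]$, then \eqref{eq:below} applies. If it is above, then $x\in Z$. In both cases $p_\pi(x|s)\le g(x)$, so (b) follows from \eqref{eq:onestep2}.

Both $L$ and $G=G_0\Lambda^{q-q_0}$ are bounded by polynomials in $\Lambda$. Lemma~\ref{lem:levels} therefore gives $\log\cC_q(\Lambda)\lesssim\Lambda^{qd_s/(d_s+\beta)}\log\Lambda$. This completes the upper bound in (ii).

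\subsection{A smooth chain and the lower bound}\label{app:chain}
Fix smooth densities $\varphi_\dagger$ and $\varphi_\star$, supported in $\{x_1<1/4\}$ and in $\cS_\star=\{x_1>3/4\}$, respectively. Let $\varphi_\star$ be bounded below on a cube $I_\star$ of side $1/8$.

Take integers $N\ge1$ and $0\le T\le N$, and a width $\delta\in(0,1/2]$. Place disjoint cubes $I_0,\dots,I_{T-1}$ of side $\asymp N^{-1/d_s}$ in $\{1/4<x_1<1/2\}$. By rescaling fixed smooth functions, choose $\eta_t:\cS\to[0,1]$ supported in $I_t$ and equal to one on its core, and a density $\varphi_t$ supported in that core. Put $\varphi_T=\varphi_\star$. Let $\chi:\mathbb R^{d_a}\to[0,1]$ be smooth, equal to one on $[0,1]^{d_a}$, and supported in $[-1,2]^{d_a}$. The initial density is $\varphi_0$, and
\begin{equation}\label{eq:chain}
\begin{gathered}
p(x|s,a)=\varphi_\dagger(x)+y\,\chi(a/\delta)\sum_{t=0}^{T-1}\eta_t(s)\{\varphi_{t+1}(x)-\varphi_\dagger(x)\},\\
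y=c_0N^{-1}\ell^\beta,\qquad \ell=\min\{\delta,N^{-1/d_s}\},
\end{gathered}
\end{equation}
where $c_0\le1$ is a small constant. This is a mixture of densities. The derivatives of order $j\le\kappa+1$ of the second term are $O(c_0\ell^{\beta-j})$. Hence $p\in\cH^\beta(\Sigma_0)$ for a fixed $\Sigma_0$.

A trajectory can visit $\cS_\star$ only at time $T$. On $\cS_\star$, the state occupancy of any policy is a multiple of $\varphi_\star$, and transitions do not depend on the action. For the uniform policy,
\begin{equation}\label{eq:mass}
\nu(\cS_\star)\le(1-\gamma)\{\gamma y(2\delta)^{d_a}\}^T .
\end{equation}

Now let $q>q_0$, $\delta=\Lambda^{-1/d_a}$, and $T=N=\lfloor c\Lambda^{\xi(q)}\rfloor$ with $c\le1$. Let rewards be uniform, and let $\pi$ be uniform on $[0,\delta]^{d_a}$. Then $\pi\in\Pi_\Lambda$ and $\nu_\pi(\cS_\star)=(1-\gamma)(\gamma y)^T$. By H\"older's inequality,
\[
\cC_q(\Lambda)^{1+q}\ge\frac{\nu_\pi(\cS_\star)^{1+q}}{\nu(\cS_\star)^q}\ge(1-\gamma)\big(\gamma2^{-d_aq}y\Lambda^q\big)^T .
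\]
Here $y\Lambda^q=c_0\min\{\Lambda^{q-q_0}/N,\ \Lambda^q/N^{1+\beta/d_s}\}\ge c_0/c$. For small $c$, the base of the power is at least $e$. This proves the lower bound in (ii). \qed

\section{Proof of Theorem~\ref{thm:value}}\label{app:value}
We use the units of Section~\ref{sec:method}. The law $\nu$ is arbitrary, and $\mu$ is its product with the uniform law on $\cA$.

\paragraph{Concentration.}
Let $\mathcal V_h$ be the set of functions on $\cS$ that are grid polynomials on each state cube. These functions are uniformly bounded, and $\log|\mathcal V_h|+\log|\Psi_h|\lesssim h^{-d_s}\log n$, where $|\cdot|$ here denotes cardinality. For $V\in\mathcal V_h$, put
\[
e_i(V)=R_i+\gamma V(S_i')-r(W_i)-\gamma PV(W_i).
\]
Apply Hoeffding's inequality conditionally on $W_1,\dots,W_n$, the multiplicative Chernoff bound, and a union bound. With probability at least $1-1/n$, for all $h$, $\psi\in\Psi_h$ and $V\in\mathcal V_h$,
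\begin{gather}
\Big|\sum_i\psi(W_i)e_i(V)\Big|\le C\sqrt{N(\psi)h^{-d_s}\log n}\le C_0h^\beta N(\psi)+z_h,\notag\\
n\mu(\psi\ne0)\le2N(\psi)+Ch^{-d_s}\log n.\label{eq:count}
\end{gather}
The first line determines how large $C_1$ must be. We work on this event. By (P2), the left side of \eqref{eq:accept} is within $2C_0h^\beta N(\psi)+z_h$ of $\sum_i\psi(W_i)\Delta_Q(W_i)$.

The net element nearest to $Q^*$ has $\|\Delta_Q\|_\infty\le2n^{-\beta}\le C_0h^\beta$, so it is accepted. Hence $\widehat Q$ is accepted, and $\Delta=\Delta_{\widehat Q}$ satisfies
\begin{equation}\label{eq:tested}
\sum_i\psi(W_i)\Delta(W_i)\le5C_0h^\beta N(\psi)+2z_h\qquad(\psi\in\Psi_h).
\end{equation}

\paragraph{Selection of one action cube per state cube.}
Fix $h$ and a state cube $I$. Let $\tau_a$ be the Taylor polynomial of degree $\kappa$ of $\Delta(\cdot,a)$ at the center of $I$. The family $\{\tau_a:a\in\cA\}$ is compact, and its span has dimension at most $D=\binom{d_s+\kappa}{\kappa}$. Choose from the family a basis $\tau_{a_1},\tau_{a_2},\dots$ of this span with maximal absolute determinant. By Cramer's rule, every $\tau_a$ is a combination of the basis with coefficients in $[-1,1]$. Thus
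\[
\bar\Delta(s)\le\sum_j|\Delta(s,a_j)|+Ch^\beta\qquad(s\in I).
\]
For a large constant $C_2\ge\Rm$, it follows that some action $a_I$ satisfies
\[
\nu\{s\in I:|\Delta(s,a_I)|>15C_0h^\beta\}\ge D^{-1}\nu\{s\in I:\bar\Delta(s)>C_2h^\beta\}.
\]
Let $B_I$ be the action cube containing $a_I$. Let $g_I$ be the approximation of $\Delta$ on $I\times B_I$ from (P1), and let $\psi$ be the resulting test \eqref{eq:test}.

If $|\Delta(s,a_I)|>15C_0h^\beta$, then $\sup_{B_I}|g_I(s,\cdot)|>14C_0h^\beta$. On the unit cube, the gradient of a polynomial of bounded degree is bounded by a constant times its supremum. So $|g_I(s,\cdot)|$ is at least half its supremum on a fixed fraction of $B_I$. Summing over $I$ gives
\begin{equation}\label{eq:support}
\mu(\psi\ne0)\gtrsim h^{d_a}\,\nu(\bar\Delta>C_2h^\beta).
\end{equation}

\paragraph{Tail bound.}
By construction, $\psi\Delta\ge6C_0h^\beta|\psi|$. Thus \eqref{eq:tested} gives $N(\psi)\le2z_h/(C_0h^\beta)\lesssim h^{-2\beta-d_s}\log n$. Together with \eqref{eq:count} and \eqref{eq:support}, this yields
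\[
\nu(\bar\Delta>C_2h^\beta)\lesssim h^{-2\beta-d}\,\frac{\log n}n .
\]
We have $\bar\Delta\le\Rm\le C_2$ and $\beta/\rho=2\beta+d$. Summing over the $O(\log n)$ scales,
\[
\int\bar\Delta^{1/\rho}d\nu\lesssim n^{-2\beta-d}+\sum_hh^{2\beta+d}\nu(\bar\Delta>C_2h^\beta)\lesssim\frac{\log^2n}n .
\]
The complementary event contributes $O(1/n)$ to the expectation. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Proof of Lemma~\ref{lem:regret}}
Let $\gap_Q^\pi(s)=V_Q(s)-\int Q(s,a)\pi(da|s)-\alpha\,\mathrm{Ent}(\pi(\cdot|s))$. This quantity is nonnegative and vanishes for $\pi=\pi_Q$. For $\alpha>0$ it equals $\alpha\KL(\pi(\cdot|s)\|\pi_Q(\cdot|s))$. Substituting $r=\Delta_Q+Q-\gamma PV_Q$ into $J$ gives the standard identity
\begin{equation}\label{eq:pdl}
J(\pi)=\int V_Q\,dP_1+H\int\Delta_Q\,d\mu_\pi-H\int\gap_Q^\pi\,d\nu_\pi .
\end{equation}
With $Q=Q^*$, we obtain $\Reg(\pi)=H\int\gap^\pi_{Q^*}d\nu_\pi$. Stop a trajectory at an independent geometric time, so that it reaches time $t$ with probability $\gamma^t$. For $\alpha>0$, the chain rule shows that $\Reg(\pi)/\alpha$ is the KL divergence between the laws of the stopped trajectories under $\pi$ and $\pi^*$; see also \citet{liu}. Their last state-action pairs have laws $\mu_\pi$ and $\mu_{\pi^*}$. Data processing proves the first claim.

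Next, \eqref{eq:pdl} gives $\Reg(\pi_Q)\le H\int\Delta_Q\,d(\mu_{\pi^*}-\mu_{\pi_Q})$, which settles the case $\alpha=0$. For $\alpha>0$, put $\tilde\mu=\mu_{\pi^*}+\mu_{\pi_Q}$ and $E=\{|\Delta_Q|\le\alpha\}$. By Cauchy--Schwarz and the first claim, the contribution of $E$ is at most
\[
H\Big(\frac{2\Reg(\pi_Q)}\alpha\int_E\Delta_Q^2d\tilde\mu\Big)^{1/2}\le\frac{\Reg(\pi_Q)}2+\frac{H^2}\alpha\int_E\Delta_Q^2d\tilde\mu .
\]
The contribution of $E^c$ is at most $H\int_{E^c}|\Delta_Q|d\tilde\mu$. The regret of $\pi_Q$ is finite, so we may rearrange to obtain the second claim. \qed

\subsection{Upper bounds}
Let $\vartheta\in[\rho,2\rho]$ and $q=\vartheta/(1-\vartheta)$. H\"older's inequality, Jensen's inequality and Theorem~\ref{thm:value} give
\[
\bE\sup_{\pi\in\Pi_\Lambda}\int(\bar\Delta_{\widehat Q}/H)^{\vartheta/\rho}d\nu_\pi\le\cC_q(\Lambda)\Big(\frac{C\log^2n}n\Big)^\vartheta .
\]
For bounded $t\ge0$ we have $t^2\lesssim t^{\vartheta/\rho}$ and $\min\{t,t^2/\alpha\}\le\alpha^{1-\vartheta/\rho}t^{\vartheta/\rho}$. By \eqref{eq:Lambda} and Lemma~\ref{lem:regret},
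\begin{equation}\label{eq:upper}
\bE\cL_{\pi^*}(\widehat Q)\lesssim\cC_q(\Lambda_\alpha)\Big(\frac{\log^2n}n\Big)^\vartheta,\qquad
\bE\Reg(\pi_{\widehat Q})\lesssim\cC_q(\Lambda_\alpha)\,\alpha^{1-\vartheta/\rho}\Big(\frac{\log^2n}n\Big)^\vartheta .
\end{equation}

For $\vartheta=\rho$ we have $q=\beta/(\beta+d)<\beta/d_a$. The regret bound then also holds at $\alpha=0$, and its implicit constant is $CH^3$ with $C$ independent of $\gamma$. Theorem~\ref{thm:coverage}(i) gives the display in part (iii), and hence all regret upper bounds for $\alpha\le n^{-\rho}$.

For $\vartheta=2\rho$ we have $q=2\beta/d$, which is at most $\beta/d_a$ exactly when $d_a\le d_s$. Theorem~\ref{thm:coverage} gives the remaining upper bounds in (iii). A learner with a simulator can draw states from $\nu_0=(P_1+\mathrm{Leb})/2$ and actions uniformly. Since $\nu_\pi\le2\Sigma\nu_0$ for every $\pi$, \eqref{eq:upper} then holds with $2\Sigma$ in place of $\cC_q$. This gives the upper bounds in (ii).

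For (i), direct calculation shows that $q(u)=\theta(u)/(1-\theta(u))$ satisfies
\begin{equation}\label{eq:inverse}
d_au\,\xi(q(u))=1\qquad(0<u<\infty).
\end{equation}
Fix a small $\varepsilon>0$. Let $\vartheta$ be the largest number of the form $\rho+j\varepsilon$, with $j\ge0$ an integer, that does not exceed $\theta_n-\varepsilon$. It exists because $\theta(\infty)>\rho$, and it ranges over a finite set. If $q\le\beta/d_a$, then $\cC_q(\Lambda_\alpha)\lesssim1$. Otherwise define $u'<\infty$ by $\theta(u')=\vartheta+\varepsilon$. Then $u_n\le u'$, so $\Lambda_\alpha\lesssim(\log n)^{d_au'}$. Since $\xi$ is strictly increasing, \eqref{eq:inverse} gives $d_au'\xi(q)<1$. By Theorem~\ref{thm:coverage}(ii), $\log\cC_q(\Lambda_\alpha)=o(\log n)$ uniformly in $\alpha$. Thus \eqref{eq:upper} proves the upper bounds in (i) within a factor $n^{2\varepsilon+o(1)}$, and $\varepsilon$ is arbitrary.

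\subsection{Lower bounds}
We use the chain \eqref{eq:chain}, which may be revealed to the learner. Let $\zeta:\cS\to[0,1]$ be smooth, equal to one for $s_1\le1/2$ and to zero on $\cS_\star$. Put $c_1=\Rm/(24d_a)$ and $\lambda(a)=c_1\sum_ia_i^{\beta_1}$. For $f\in\cH^\beta(\Rm/24)$ supported in $\cS_\star\times\cA$, define
\[
r=\frac\Rm2-\zeta(s)\lambda(a)+f,\qquad
p_R(z|w)=\frac1\Rm\Big\{1+\frac{12}{\Rm^2}\Big(r(w)-\frac\Rm2\Big)\Big(z-\frac\Rm2\Big)\Big\}.
\]
This density has mean $r(w)$, is at least $1/(2\Rm)$, and lies in $\cH^\beta(\Sigma_0)$ for a fixed $\Sigma_0$.

Only $f$ is unknown. In both sampling models, the chain rule bounds the divergence between the laws of the data by
\begin{equation}\label{eq:kl}
\KL(\mathbb P_f\|\mathbb P_{f'})\lesssim\bE_f\sum_i(f-f')^2(W_i).
\end{equation}
The occupancy $\mu_{\widehat\pi}$ is determined by $\widehat\pi$ alone. On $\cS_\star\times\cA$ we have $\Delta_{\widehat Q}=f-\widehat f$, where $\widehat f=\widehat Q-\gamma PV_{\widehat Q}-\Rm/2$ is determined by $\widehat Q$ alone. Write $m=\nu(\cS_\star)$ and $m^*=\nu_{\pi^*}(\cS_\star)$. For $\alpha>0$, the density of $\mu_{\pi^*}$ on $\cS_\star\times\cA$ is
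\begin{equation}\label{eq:terminal}
m^*\varphi_\star(s)\,e^{f(s,a)/\alpha}\Big/\int e^{f(s,a')/\alpha}da'.
\end{equation}
We repeatedly use the following fact. If nonnegative statistics satisfy $X+X'\ge b$, then
\begin{equation}\label{eq:twopoint}
\bE_{\mathbb P}X+\bE_{\mathbb P'}X'\ge b\,(1-\TV(\mathbb P,\mathbb P')).
\end{equation}
Below, $h\le1/8$ is dyadic, and $I_\star\times\cA$ is partitioned into $\asymp h^{-d}$ cubes of side $h$.

\paragraph{Step 1: dense perturbations.}
Let $n'=nm$ for offline data and $n'=n$ for a simulator. We claim that if $\alpha>0$ and $n'h^{2\beta+d}\le1$, then every estimator has
\begin{equation}\label{eq:dense}
\sup_f\bE\cL_{\pi^*}\gtrsim m^*\epsilon^2,\qquad\sup_f\bE\Reg\gtrsim m^*\epsilon^2/\alpha,\qquad\epsilon=c\min\{h^\beta,\alpha\}.
\end{equation}
Take a nonzero smooth function supported inside the unit cube and odd under reflection of the first action coordinate. Let $\psi_j$ be its copy on cube $j$, and let $f_\omega=\epsilon\sum_j\omega_j\psi_j$ with independent uniform signs $\omega_j$. By oddness, $\int e^{f_\omega(s,a)/\alpha}da$ does not depend on $\omega$. Hence neither $V_{Q^*}$ nor $m^*$ depends on $\omega$.

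The density \eqref{eq:terminal} is of order $m^*$ on $I_\star\times\cA$. Suppose that $\omega$ and $\omega'$ differ only at $j$. For any estimate, the contributions of cube $j$ to the two residual losses sum to at least a constant times $m^*\epsilon^2h^d$. Its contributions to the two values of $\Hel^2(\mu_{\widehat\pi},\mu_{\pi^*})$ sum to at least a constant times $m^*(\epsilon/\alpha)^2h^d$.

By \eqref{eq:kl}, the divergence between these neighbors, averaged over $j$ and $\omega$, is $O(\epsilon^2n'h^d)=O(c^2)$. For small $c$, Pinsker's inequality makes the average total variation at most $1/2$. Summing \eqref{eq:twopoint} over $j$ and using Lemma~\ref{lem:regret} proves \eqref{eq:dense}.

\paragraph{Step 2: the simulator rates.}
Take $T=0$, so that $P_1$ has density $\varphi_\star$ and $m^*=1-\gamma$. Take $h\asymp n^{-1/(2\beta+d)}$ with $nh^{2\beta+d}\le1$. Let $c'>0$ be a small constant. If $\alpha\ge c'n^{-\rho}/\log n$, then \eqref{eq:dense} gives the lower bounds in (ii).

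Suppose that $\alpha<c'n^{-\rho}/\log n$. Put $\epsilon=ch^\beta$, and let $B_1,\dots,B_k$ be the action cubes, where $k=h^{-d_a}\ge8$. We choose $c'$ after $c$, so that $\alpha\log(2^{d_a}k)\le\epsilon/4$. For each state cube $j$, draw $\omega_j$ independently. It equals $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,k\}$. If $\omega_j=i\ge1$, put on cube $(j,i)$ a smooth bump with values in $[0,\epsilon]$ that equals $\epsilon$ on the core. Let $f$ be the sum of these bumps.

Let $\mathbb P_{j,i}$ be the law of the data given $\omega_j=i$, and let $N_{j,i}$ count the observations in cube $(j,i)$. By convexity and \eqref{eq:kl},
\[
\KL(\mathbb P_{j,0}\|\mathbb P_{j,i})\lesssim\epsilon^2\bE_{j,0}N_{j,i}\le2\epsilon^2\bE N_{j,i}.
\]
The counts sum to at most $n$. For small $c$, the average of $\TV(\mathbb P_{j,0},\mathbb P_{j,i})$ over $(j,i)$ is therefore at most $1/8$.

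If $\omega_j=i\ge1$ and $s$ is in the core of state cube $j$, then
\[
\gap^{\widehat\pi}_{Q^*}(s)\ge\epsilon-\alpha\log(2^{d_a}k)-\epsilon\,\widehat\pi(B_i|s)\ge\epsilon\{3/4-\widehat\pi(B_i|s)\}.
\]
Let $X_{j,i}$ be the average of $\widehat\pi(B_i|s)$ over that core. Since $\sum_iX_{j,i}=1$, the average of $\bE_{j,i}X_{j,i}$ over $(j,i)$ is at most $1/k+1/8\le1/4$. By \eqref{eq:pdl}, $\Reg(\widehat\pi)\ge\int\gap^{\widehat\pi}_{Q^*}dP_1$. Hence the Bayes regret is $\gtrsim\epsilon\asymp n^{-\rho}$.

For the residual, let $\alpha>0$. On the core of cube $(j,i)$, we have $\pi^*=1$ if $\omega_j=0$. If $\omega_j=i$, we have $\pi^*\ge k/2$ there, because $e^{\epsilon/\alpha}\ge k$. The factor $k/2$ offsets the prior probability $1/(2k)$. The Bayes risk is thus at least a constant times
\[
\sum_{j,i}\Big\{\bE_{j,0}\int_{\mathrm{core}(j,i)}\widehat f^{\,2}+\bE_{j,i}\int_{\mathrm{core}(j,i)}(\widehat f-\epsilon)^2\Big\},
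\]
which is $\gtrsim\epsilon^2$ by \eqref{eq:twopoint}.

Both arguments apply to offline data as well. This proves the lower bounds in (ii) and (iii). It also proves those in (i) when $\theta_n=2\rho$, and the one for the regret when $\alpha\le n^{-\rho}$.

\paragraph{Step 3: the optimal policy follows the chain.}
It remains to consider $\alpha>0$ with $\theta_n=\theta(u_n)<2\rho$. Then $u_n$ is bounded away from zero, so $\alpha\to0$ uniformly as $n\to\infty$. We claim that for every $z\in[1/n,1]$ there is a chain with
\begin{equation}\label{eq:reach}
m\le z,\qquad m^*\ge n^{-o(1)}z^{\theta_n}\quad\text{for every admissible }f .
\end{equation}
Take $N=\lceil\log n\rceil$ and $\delta=\max\{(C_3\alpha)^{1/\beta_1},e^{-\sqrt{\log n}}\}$, where $C_3$ is a large constant. Put $B=[0,\delta]^{d_a}$.

At a state of the chain, $Q^*(s,a)$ differs from a constant minus $\lambda(a)$ by at most $yH\Rm$. Since $y\le c_0\delta^{\beta_1}$, this error is at most $c_1\delta^{\beta_1}/8$ for small $c_0$. Outside $B$ we have $\lambda\ge c_1\delta^{\beta_1}$. A change of scale gives $\int_\cA e^{-\lambda/(2\alpha)}\le2^{d_a/\beta_1}\int_\cA e^{-\lambda/\alpha}$. Therefore
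\[
\pi^*(B^c|s)\le e^{c_1\delta^{\beta_1}/(4\alpha)}\,\frac{\int_{B^c}e^{-\lambda/\alpha}}{\int_\cA e^{-\lambda/\alpha}}
\le2^{d_a/\beta_1}e^{-c_1\delta^{\beta_1}/(4\alpha)}\le\frac12 .
\]
It follows that $m^*\ge(1-\gamma)(\gamma y/2)^T$.

Let $v=y(2\delta)^{d_a}$, and let $T\ge0$ be the least integer with $v^T\le z$. For large $n$ we have $v\le1/e$, so $T\le N$. Also $m\le z$ by \eqref{eq:mass}. With $u=\log(1/\delta)/\log\log n$,
\begin{align*}
\log\frac2{\gamma y}&=(1+\beta\max\{u,1/d_s\})\log\log n+O(1),\\
\log\frac1v&=(1+\beta\max\{u,1/d_s\}+d_au)\log\log n+O(1).
\end{align*}
The ratio of these two quantities is $\theta(u)+o(1)$. Either $u=u_n+O(1/\log\log n)$, or both $u$ and $u_n$ are at least $\sqrt{\log n}/\log\log n$. Continuity of $\theta$ on $[0,\infty]$ gives $\theta(u)=\theta_n+o(1)$ uniformly. Finally, $T\log(1/v)\le\log(1/z)+O(\sqrt{\log n})$. This proves \eqref{eq:reach}.

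\paragraph{Step 4: the offline rates.}
For the regret with $\alpha>n^{-\rho}$, take $z=(n\alpha^{1/\rho})^{-1}$ and $h\asymp\alpha^{1/\beta}$ with $h^\beta\le\alpha$. Then $nmh^{2\beta+d}\le1$. By \eqref{eq:dense} and \eqref{eq:reach},
\[
\mathfrak R_n(\alpha)\gtrsim m^*\alpha\ge n^{-o(1)}\alpha\,(n\alpha^{1/\rho})^{-\theta_n}.
\]
For the residual, take $z=1/n$ and the two functions $f=\pm c\varphi_\star(s)$. By \eqref{eq:kl}, the total variation between the data laws is at most $1/2$ for small $c$. In both cases the density \eqref{eq:terminal} is at least $n^{-\theta_n-o(1)}\varphi_\star(s)$. Then \eqref{eq:twopoint} gives $\mathfrak L_n(\alpha)\ge n^{-\theta_n-o(1)}$. This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Corollary~\ref{cor}}
By \eqref{eq:upper}, $K(\alpha)\lesssim\cC_{2\beta/d}(\Lambda_\alpha)$, which is bounded if $d_a\le d_s$. If $d_a>d_s$, then $\sigma=d_a\xi(2\beta/d)/\beta_1$, and Theorem~\ref{thm:coverage}(ii) gives $\log K(\alpha)\lesssim\alpha^{-\sigma}\log(1/\alpha)$ for small $\alpha$.

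Conversely, \eqref{eq:inverse} shows that $\theta(u_c)=2\rho$ at $u_c=1/(\beta_1\sigma)$. Fix $u>u_c$ and take $n=\lceil\exp(\alpha^{-1/(\beta_1u)})\rceil$. As $\alpha\to0$ we have $u_n\to u$, and Theorem~\ref{thm:main}(i) gives
\[
\log K(\alpha)\ge(2\rho-\theta(u)-o(1))\,\alpha^{-1/(\beta_1u)}.
\]
Letting $u\downarrow u_c$ proves the claim. \qed

\section{Auxiliary results}\label{app:aux}
The following is a Remez-type inequality for smooth functions, in the spirit of \citet{yomdin}. The reduction to a ray is due to \citet{brudnyi}. We prove the form that we use.

\begin{lemma}\label{lem:remez}
There is $C_R=C_R(k,\beta)\ge1$ with the following property. Let $f\ge0$ belong to $\cH^\beta(\Sigma)$ on $[0,1]^k$. Let $I\subset[0,1]^k$ be a cube of side $h$ with $\sup_If\ge C_R\Sigma h^\beta$. Then every Borel set $Z\subset I$ satisfies
\[
\int_Zf\ge C_R^{-1}|Z|\,(|Z|/|I|)^\kappa\sup_If .
\]
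\end{lemma}

\begin{proof}
Constants in this proof depend only on $k$ and $\beta$. Assume that $v=|Z|/|I|>0$, and put $b=2|Z|^{-1}\int_Zf$. The set $Z'=Z\cap\{f\le b\}$ has measure at least $|Z|/2$. Let $x_0$ maximize $f$ on the closure of $I$. Integration in polar coordinates shows that some segment in this closure, starting at $x_0$, meets $Z'$ in a set of length $\gtrsim vh$. Choose $\kappa+1$ points of $Z'$ on the segment with mutual distances $\gtrsim vh$.

Let $\phi$ be the restriction of $f$ to the segment. Let $g$ be the polynomial of degree at most $\kappa$ that interpolates $\phi$ at the chosen points. Lagrange's formula gives $|g|\le Cv^{-\kappa}b$ on the segment. By Rolle's theorem, each derivative of $\phi-g$ of order at most $\kappa$ vanishes somewhere on the segment. The derivative of order $\kappa$ is $(\beta-\kappa)$-H\"older with constant $C\Sigma$. Integrating $\kappa$ times gives $|\phi-g|\le C\Sigma h^\beta$. Hence
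\[
\sup_If\le Cv^{-\kappa}b+C\Sigma h^\beta .
\]
For $C_R\ge4C$, the last term is at most half of the left side, and the claim follows.
\end{proof}

\end{document}
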